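# A Second-Moment Proof of Convergence for Global Neighbor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Neighbor Sampling (GNS) trains a graph neural network from a small, periodically refreshed cache of nodes. Its convergence theorem bounds the mean-square error (MSE) of the sampled gradient and claims a rate of $O(\sqrt{\mathrm{MSE}/T})$ after $T$ steps. The theorem cannot be proved exactly as printed: we give an instance that meets its hypotheses and on which training never leaves a non-stationary point. We prove a corrected version by a short, self-contained second-moment argument. With normalized importance weights and messages of bounded spread, we obtain the printed form of the MSE bound without its logarithms, and the $T^{-1/2}$ rate up to a residual whose order cannot be improved in general. The cache may be drawn without replacement from any positive distribution and reused for a whole epoch.

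## 1 Introduction

Graph neural networks (GNNs) on large graphs are trained with sampled neighborhoods, and moving the sampled features to the GPU often dominates the running time. Dong, Zheng, Yang and Karypis [7] proposed GNS, which lowers this cost by taking neighbors from a cache kept on the GPU. Their Theorem 1 gives its convergence rate on a two-layer model.

The argument in [7], the only one we know for this sampler, passes through four lemmas. It also relies on extensions of three lemmas from the analysis of LazyGCN [12] and on a Bernstein inequality. Two kinds of dependence are left untreated: all sampled paths share one cache, and the iterates depend on the cache that is still in use.

Second moments suffice to handle both. Our contributions are the following.

1. We prove a corrected convergence theorem with explicit constants (Theorem 1). The proof consists of one variance estimate and one descent inequality. It uses no concentration inequality and imports no lemma.
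2. We recover the printed form of the MSE bound, and give a range of $T$ on which the printed rate holds (Corollary 1).
3. We show that the printed theorem is false (Proposition 1). **Our theorem is therefore not the literal statement of [7].** It adds a residual and an $O(1/T)$ term to the rate, adds Assumption 2, and corrects the importance weights and the Lipschitz coefficients. Section 4 gives the examples behind these changes.

## 2 Background

We first review the analyses from which we borrow, and then state the claim of [7].

### 2.1 Existing Analyses of Sampled Training

**SGD with biased gradients.** Ajalloeian and Stich [1] show that biased stochastic gradient descent (SGD) in general reaches only a neighborhood of a stationary point. Our descent inequality is a variant of their Lemma 2. They take the bias and variance bounds as hypotheses, whereas here these must be derived from the sampler.

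**Nested averages.** Hu et al. [10] study SGD when an inner expectation is replaced by a mean of independent samples. They assume that the inner function has bounded variance, and they prove upper and lower bounds with a bias term. Chen and Luss [3] and Cong et al. [6] study this bias for GNNs, and Theorem 1 of [6] has a residual like ours. These results do not cover a reused cache.

**Weighted sampling without replacement.** Cohen and Kaplan [5], extending Duffield et al. [8], obtain unbiased and uncorrelated weights by *rank conditioning*. We use their weights and reprove their product identity. The comparison with a gamma variable in Lemma 2 is also standard in this literature (see [4]). Dividing by the sum of the weights is Hájek's estimator [9], which Balın and Çatalyürek [2] use for GNN sampling.

### 2.2 The Convergence Claim for GNS

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph without isolated nodes. Node $v$ has neighborhood $\mathcal N(v)$ and degree $d_v$. For vectors $x_{jk}$ indexed by ordered pairs of adjacent nodes, write

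$$\bar x_i=\frac1{d_i}\sum_{j\in\mathcal N(i)}\frac1{d_j}\sum_{k\in\mathcal N(j)}x_{jk}.$$

Given losses $f_i:\mathbb R^n\to\mathbb R$ and messages $g_{jk}(\theta)\in\mathbb R^n$, the full, mini-batch and sampled objectives are

$$J=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}f_i\circ\bar g_i,\qquad J_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}f_i\circ\bar g_i,\qquad \widetilde J_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}f_i\circ\hat g_i .$$

Here $\hat g_i$ is the sampled version of $\bar g_i$. At each layer it uses the cached members of a uniform sample of neighbors. For iterates $\theta_1,\dots,\theta_T$, put

$$\mathrm{MSE}=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\widetilde J_{\mathcal B_t}(\theta_t)-\nabla J(\theta_t)\|^2 .$$

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $B,\ K,\ T$ | batch size, steps per cache, total steps |
| $\mathcal C,\ m,\ \widetilde C$ | the cache, its size, and $m/\lvert\mathcal V\rvert$ |
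| $p_v,\ p_{\min}$ | the cache distribution and its least value, assumed positive |
| $C_d,\ d_{\min},\ d_{\max}$ | average, least and largest degree |
| $N_\ell^v,\ N_\ell$ | fan-out of $v$ at layer $\ell$, with $1\le N_\ell^v\le d_v$, and its minimum over $v$ |

Let $Q=c\,\widetilde C C_dN_1N_2$, where $c>0$ is an unspecified constant, and let $\Lambda=\log(4n/\delta)$. Under Assumption 1 below, Theorem 1 of [7] claims that with probability exceeding $1-\delta$,

$$\min_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\le O\Big(\sqrt{\mathrm{MSE}/T}\Big),\tag{1}$$

$$\mathrm{MSE}\le O\Big(L_f'^2\,\frac{\Lambda+1/2}{B}\Big)+O\Big(L_f'^2L_g^4\,\frac{\Lambda+1/2}{Q}\Big)+O\Big(L_g'^2L_f^2\,\frac{\Lambda}{Q}\Big).\tag{2}$$

We have read the output in [7] as the best iterate, and the fan-outs, whose node indices are free there, as minima. Our expectations are over all randomness, so our bounds need no exceptional event.

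## 3 A Second-Moment Analysis of GNS

### 3.1 Overview of the Training Process

A fresh cache is drawn every $K$ steps. Each step draws a uniform $B$-subset $\mathcal B_t\subseteq\mathcal V$. For every node $v$ and layer $\ell\in\{1,2\}$, it also draws a uniform $N_\ell^v$-subset $U_\ell(v)\subseteq\mathcal N(v)$. All these draws are independent. From a fixed $\theta_1$, the update is

$$\theta_{t+1}=\theta_t-\eta\,\nabla\widetilde J_{\mathcal B_t}(\theta_t).$$

### 3.2 Drawing the Cache

Give each node $v$ an independent exponential clock of rate $p_v$, and let $\mathcal C$ consist of the first $m$ nodes to ring. By memorylessness, this is exactly sampling $m$ nodes without replacement according to $p$. Let $\tau$ be the time of the next ring, with $\tau=\infty$ if $m=|\mathcal V|$.

### 3.3 Importance Weights

Following [5], set

$$Y_v=\frac{\mathbf 1\{v\in\mathcal C\}}{1-e^{-p_v\tau}} .$$

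The denominator replaces the quantity $1-(1-p_v)^m$ of [7], which is the inclusion probability for sampling *with* replacement. For a node $v$, a layer $\ell$ and vectors $(x_u)_{u\in\mathcal N(v)}$, define

$$a_u=\frac{\mathbf 1\{u\in U_\ell(v)\}\,Y_u}{N_\ell^v},\qquad Z=\sum_u a_u,\qquad A_v^\ell x=\frac1Z\sum_u a_ux_u .\tag{3}$$

If $Z=0$, no sampled neighbor is cached, and we let $A_v^\ell x$ be the plain mean over $U_\ell(v)$. The sampled two-layer mean is

$$\hat x_i=A_i^2\big((A_j^1x_{j\cdot})_{j\in\mathcal N(i)}\big).$$

It is always a convex combination of the $x_{jk}$. When $p$ is uniform, the weights cancel, and (3) is the plain mean over $U_\ell(v)\cap\mathcal C$. This gives the estimator analyzed in [7], with its coefficient set to one.

### 3.4 Theoretical Analysis

Vectors carry the Euclidean norm and Jacobians the operator norm. The first assumption is that of [7].

**Assumption 1.** The maps $f_i$, $g_{jk}$, $\nabla f_i$ and $\nabla g_{jk}$ are Lipschitz with constants $L_f$, $L_g$, $L_f'$ and $L_g'$, respectively.

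**Assumption 2.** For every $\theta$, the set $\{g_{jk}(\theta)\}_{j,k}$ has diameter at most $D$. Also, $J(\theta_1)-\inf J\le\Delta<\infty$.

A bound of the first kind is implicit in [7], where Bernstein's inequality is applied to the messages. We take all constants positive and define

$$L_0=L_fL_g,\qquad L=L_f'L_g^2+L_fL_g',\qquad H=L_f'L_gD+2L_0,$$

$$\rho=\frac{64}{m\,p_{\min}}\Big(\frac1{N_1}+\frac1{N_2}\Big),\qquad \beta=4H^2\rho,\qquad K_*=\max\Big\{1,\frac{K-1}{\sqrt\rho}\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, every step size $0<\eta\le1/(LK_*)$ gives*

$$\mathrm{MSE}\le M:=\frac{2L_0^2}{B}+2\beta,\tag{4}$$

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+L\eta\,\mathrm{MSE}+\beta .\tag{5}$$

*In particular, $\eta=\min\{1/(LK_*),\sqrt{2\Delta/(LMT)}\}$ gives*

$$\min_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\le\sqrt{\frac{8L\Delta M}{T}}+\frac{2L\Delta K_*}{T}+\beta .\tag{6}$$

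*Proof.* See Appendix A. ∎

To compare this with (1) and (2), note that Assumption 1 remains true when its constants are enlarged.

**Corollary 1.** *Enlarge the constants so that $L_g\ge D$, and then so that $L_g'\ge L_g$ and $L_f'\ge L_fL_g$. Let $c=|\mathcal V|p_{\min}/(C_dd_{\max})$, which equals $d_{\min}/(C_d^2d_{\max})$ for the degree-proportional cache. In the setting of Theorem 1,*

$$\mathrm{MSE}\le M\le\frac{2L_f'^2}{B}+\frac{2^{11}L_f'^2L_g^4}{Q}+\frac{2^{13}L_g'^2L_f^2}{Q},$$

*so (2) holds for every $\delta\in(0,1)$. If $L\Delta K_*^2/M\le T\le L\Delta M/\beta^2$, the right side of (6) is at most $6\sqrt{L\Delta M/T}$, which is (1) with MSE replaced by its bound $M$.*

*Proof.* We have $Q=mp_{\min}N_1N_2/d_{\max}$ and $N_1+N_2\le2d_{\max}$, so $\rho\le128/Q$. Also $L_0\le L_f'$ and $H^2\le2L_f'^2L_g^4+8L_g'^2L_f^2$. Substitute these into (4). In the stated range of $T$, the three terms of (6) are at most $\sqrt8$, $2$ and $1$ times $\sqrt{L\Delta M/T}$. ∎

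### 3.5 Summary and Discussion

Four observations keep the proof short.

- The weights $Y_v$ are uncorrelated, so the sampling error is found by expanding a square.
- Normalization keeps every estimate in the convex hull of the messages, so small or empty intersections with the cache need no tail bound.
- The Jacobians enter only through their product with one fixed vector, so no matrix inequality or dimension factor arises.
- The iterate at the start of an epoch is independent of that epoch's cache, and later iterates stay close to it. This comparison is familiar from perturbed-iterate analyses [11].

Like the theorem of [7], ours concerns the intersection $U_\ell(v)\cap\mathcal C$, rather than the implementation that looks for cached neighbors first. It is informative when $mp_{\min}N_\ell$ is large at both layers.

## 4 Counterexamples

### 4.1 Setup

Let $d$ be even, and let $\mathcal G$ be a disjoint union of complete graphs on $d+1$ nodes. In each copy, assign the standard basis vectors $b_j\in\mathbb R^{d+1}$ bijectively to the nodes $j$. Put $\mu_i=\frac1d\sum_{j\in\mathcal N(i)}b_j$.

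Fix $h>0$ and a point $z_0$ of norm $h$. Define

$$\varphi(z)=\psi(\|z-z_0\|),\qquad \psi(0)=0,\qquad \psi'(s)=\max\{0,\,h-|s-h|\}.$$

Then $0\le\varphi\le h^2$ and $\|\nabla\varphi\|\le h=\|\nabla\varphi(0)\|$. Moreover, $\nabla\varphi(z)=0$ whenever $\|z\|\ge3h$. The gradient is continuous and piecewise smooth. The Hessian has eigenvalues $\psi''(s)\in\{0,\pm1\}$ and $\psi'(s)/s\in[0,1]$, so $\nabla\varphi$ is $1$-Lipschitz.

With $\lambda=3h\sqrt{2d}$, set

$$g_{jk}(\theta)=\theta+\lambda b_j,\qquad f_i(z)=\varphi(z-\lambda\mu_i).$$

Then $J=\varphi$. For $h\le1$, Assumption 1 holds with all four constants equal to $1$. Assumption 2 holds with $D=6h\sqrt d$ and $\Delta=h^2$.

### 4.2 Results

**Proposition 1.** *On this instance, let $\theta_1=0$ and let every fan-out be $d/2$. For any caches, importance weights, batches and step sizes, every iterate equals $0$. Hence $\|\nabla J(\theta_t)\|^2=\mathrm{MSE}=h^2$ for all $t$.*

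*Proof.* At $\theta=0$, the sampled aggregate at $i$ is a linear combination of at most $d/2$ of the vectors $b_j$. It differs from $\lambda\mu_i$ by $\lambda/d$ in at least $d/2$ coordinates. The distance between them is therefore at least $\lambda/\sqrt{2d}=3h$, so $\nabla f_i$ vanishes at the aggregate. Thus the sampled gradient is zero, while $\|\nabla J(0)\|=h$. ∎

In what follows, $\delta$ is fixed and $p$ is degree-proportional, hence uniform.

**The residual is necessary.** Claim (1) would give $h^2\le O(h/\sqrt T)$, which fails for large $T$. Now take $h=1/(6\sqrt d)$ and $\widetilde C\ge1/2$. Then $D=1$, $H=3$ and $\rho\le512/d$, so $\beta=O(1/d)$. The squared gradient norm stays at $1/(36d)$, which matches $\beta$ up to an absolute constant.

**The constant $c$ must depend on the graph.** In the same instance, use enough copies to take $B\ge d^3$. Claim (2) becomes $1/(36d)\le O((1+1/c)\,d^{-3}\log d)$. This forces $c=O(d^{-2}\log d)$. Corollary 1 has $c=d^{-2}$.

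**The spread must enter the bound.** Take $h=1$ instead. The Lipschitz constants are still $1$, and now $\mathrm{MSE}=1$. Even with $c=d^{-2}$, the right side of (2) is $O(d^{-1}\log d)$.

**The printed coefficients need enlarging.** Let $g_{jk}(\theta)=\theta\in\mathbb R$ and $f_i(z)=\pm z$, with each sign on half of the nodes. Then $J=0$, and $B=1$ gives $\mathrm{MSE}=1$. With the least constants $L_f'=L_g'=0$, the right side of (2) is zero.

**The printed weights need correcting.** On a $d$-regular graph, take $\mathcal C=\mathcal V$ and fan-outs $d$. The coefficient in Section 3.4 of [7] is then $w=1-(1-1/|\mathcal V|)^{|\mathcal V|}\le3/4$. That paper multiplies by it in some places and divides by it in another. For $g_{jk}(\theta)=\theta$ and $f_i(z)=z$, the sampled derivative is accordingly $w$ or $1/w$, while $J'=1$. So $\mathrm{MSE}\ge1/16$, although the right side of (2) tends to zero as $d,B\to\infty$, even with $c=d^{-2}$.

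## 5 Conclusions

The convergence of GNS can be analyzed by expanding a square and applying the descent inequality, even with a weighted cache that is drawn without replacement and reused. After the corrections above, the MSE bound of [7] holds without logarithms. The claim that the gradient norm tends to zero is false, and the residual in Theorem 1 has the right order on the instance that refutes it.

## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[2] M. F. Balın and Ü. V. Çatalyürek. Layer-neighbor sampling: defusing neighborhood explosion in GNNs. arXiv:2210.13339.

[3] J. Chen and R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880.

[4] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445.

[5] E. Cohen and H. Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448.

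[6] W. Cong, M. Ramezani and M. Mahdavi. On the importance of sampling in training GCNs: tighter analysis and variance reduction. arXiv:2103.02696.

[7] J. Dong, D. Zheng, L. F. Yang and G. Karypis. Global neighbor sampling for mixed CPU-GPU training on giant graphs. KDD 2021. arXiv:2106.06150.

[8] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM* 54(6), 2007.

[9] J. Hájek. Comment on a paper by D. Basu. In *Foundations of Statistical Inference*, 1971.

[10] Y. Hu, S. Zhang, X. Chen and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. arXiv:2002.10790.

[11] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization* 27(4), 2017.

[12] M. Ramezani, W. Cong, M. Mahdavi, A. Sivasubramaniam and M. Kandemir. GCN meets GPU: decoupling "when to sample" from "how to sample". NeurIPS 2020.

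## Appendix A. Proof of Theorem 1

The proof rests on one variance estimate, which is established in Appendix B.

**Lemma 1.** *If the fixed vectors $x_{jk}$ form a set of diameter at most $\omega$, then $\mathbb E\|\hat x_i-\bar x_i\|^2\le\rho\,\omega^2$ for every $i$.*

Let $g$ be any fixed convex combination of the $g_{jk}$. By Assumption 1, $\nabla(f_i\circ g)=(\nabla g)^\top\nabla f_i(g)$ is $L$-Lipschitz and has norm at most $L_0$. The same therefore holds for $\nabla J$, for $\nabla J_{\mathcal B}$, and for every realization of $\nabla\widetilde J_{\mathcal B}$.

As in [7], we split the gradient error at step $t$ as $r_t=\xi_t+e_t(\theta_t)$, where

$$\xi_t=\nabla J_{\mathcal B_t}(\theta_t)-\nabla J(\theta_t),\qquad e_t(\theta)=\nabla\widetilde J_{\mathcal B_t}(\theta)-\nabla J_{\mathcal B_t}(\theta).$$

**The error bound.** Fix $\theta$ and $i$. Put $w=\nabla f_i(\bar g_i)$ and $x_{jk}=(\nabla g_{jk})^\top w$, so that $\|x_{jk}\|\le L_0$. The chain rule gives

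$$\nabla(f_i\circ\hat g_i)-\nabla(f_i\circ\bar g_i)=(\nabla\hat g_i)^\top\big(\nabla f_i(\hat g_i)-w\big)+(\hat x_i-\bar x_i).$$

The first term has norm at most $L_gL_f'\|\hat g_i-\bar g_i\|$. By Lemma 1, the two terms have root mean square at most $L_gL_f'D\sqrt\rho$ and $2L_0\sqrt\rho$. The batch is independent of the other samples, so averaging over it and using Jensen's inequality gives

$$\mathbb E\|e_t(\theta)\|^2\le H^2\rho .\tag{A.1}$$

Let $s$ be the first step that uses the same cache as step $t$. The iterate $\theta_s$ is independent of this cache and of the samples of step $t$, so (A.1) holds at $\theta=\theta_s$. Since $e_t$ is $2L$-Lipschitz and each step has length at most $\eta L_0$,

$$\|e_t(\theta_t)-e_t(\theta_s)\|\le2L(K-1)\eta L_0\le2L_0\sqrt\rho\le H\sqrt\rho .$$

Hence $\mathbb E\|e_t(\theta_t)\|^2\le4H^2\rho=\beta$.

Given $\theta_t$, the vector $\xi_t$ is the mean of $B$ draws without replacement from a centered population of mean square at most $L_0^2$. Distinct draws have nonpositive expected inner product, because the population sums to zero. So $\mathbb E[\xi_t\mid\theta_t]=0$ and $\mathbb E\|\xi_t\|^2\le L_0^2/B$. It follows that $\mathbb E\|r_t\|^2\le2L_0^2/B+2\beta$, which proves (4).

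**The descent inequality.** Write $u_t=\nabla J(\theta_t)$, so that $\theta_{t+1}=\theta_t-\eta(u_t+r_t)$. Since $\nabla J$ is $L$-Lipschitz,

$$J(\theta_{t+1})\le J(\theta_t)-\eta\Big(1-\frac{L\eta}2\Big)\|u_t\|^2-\eta(1-L\eta)\langle u_t,r_t\rangle+\frac{L\eta^2}2\|r_t\|^2 .$$

We have $L\eta\le1$ and $-\mathbb E\langle u_t,r_t\rangle=-\mathbb E\langle u_t,e_t(\theta_t)\rangle\le\frac12(\mathbb E\|u_t\|^2+\beta)$. Therefore

$$\mathbb EJ(\theta_{t+1})\le\mathbb EJ(\theta_t)-\frac\eta2\,\mathbb E\|u_t\|^2+\frac\eta2\,\beta+\frac{L\eta^2}2\,\mathbb E\|r_t\|^2 .$$

Summing over $t$ and dividing by $\eta T/2$ proves (5). For the stated step size, $2\Delta/(\eta T)\le2L\Delta K_*/T+\sqrt{2L\Delta M/T}$ and $L\eta M\le\sqrt{2L\Delta M/T}$. This proves (6). ∎

## Appendix B. Proof of Lemma 1

Both $\hat x_i$ and $\bar x_i$ lie in the convex hull of the $x_{jk}$, so $\|\hat x_i-\bar x_i\|\le\omega$. If $m\le2$, then $mp_{\min}\le2/|\mathcal V|$ and $N_\ell<|\mathcal V|$ give $\rho>1$, and there is nothing to prove. Assume $m\ge3$, and put $\kappa=4/(mp_{\min})$. Note that $mp_{\min}\le1$.

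We compute the moments of the weights, then treat one layer, and then two. The identity in the next lemma is due to Cohen and Kaplan [5, Lemma 4.2 and the remark after it].

**Lemma 2.** *For $S\subseteq\mathcal V$, write $Y_S=\prod_{v\in S}Y_v$. If $|S|\le3$, then $\mathbb EY_S=1$. If $|S|\le2$ and $u\in S$, then $\mathbb E[Y_uY_S]\le\kappa$.*

*Proof.* If $m=|\mathcal V|$, every weight is $1$. Otherwise, condition on the clocks outside $S$, and let $\sigma$ be the $(m+1-|S|)$-th smallest of them. Then $S\subseteq\mathcal C$ exactly when every clock in $S$ rings before $\sigma$, and in that case $\tau=\sigma$. This event has conditional probability $\prod_{v\in S}(1-e^{-p_v\sigma})$, which cancels the denominator of $Y_S$. Thus $\mathbb EY_S=1$ and

$$\mathbb E[Y_uY_S]=\mathbb E\,\frac1{1-e^{-p_u\sigma}}\le1+\frac{\mathbb E[1/\sigma]}{p_u}.$$

Given the earlier rings outside $S$, the wait for the next one is exponential with rate at most $1$. For $|S|\le2$, the time $\sigma$ therefore stochastically dominates a sum of $m-1$ independent unit exponentials. The reciprocal of that sum has mean $1/(m-2)\le3/m$. So $\mathbb E[Y_uY_S]\le1+3/(mp_{\min})\le\kappa$. ∎

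**Lemma 3.** *Fix $v$ and $\ell$, and write $A=A_v^\ell$ and $N=N_\ell^v$. Let the fixed vectors $(x_u)_{u\in\mathcal N(v)}$ have mean $\mu$ and diameter at most $\omega$. For both $R=1$ and $R=Y_v$,*

$$\mathbb E[R(1-Z)^2]\le\frac\kappa N,\qquad \mathbb E\big[R\|Ax-\mu\|^2\big]\le\frac{4\kappa\omega^2}N .$$

*Proof.* Write $d=d_v$. The set $U_\ell(v)$ is independent of the clocks, and $v\notin\mathcal N(v)$. For distinct neighbors $u$ and $u'$, Lemma 2 therefore gives

$$\mathbb E[Ra_u]=\frac1d,\qquad \mathbb E[Ra_u^2]\le\frac\kappa{Nd},\qquad \mathbb E[Ra_ua_{u'}]=\gamma:=\frac{N-1}{Nd(d-1)}\in\Big[0,\frac1{d^2}\Big],$$

where we set $\gamma=0$ if $d=1$. For fixed vectors $y_u$, the cross terms in $\mathbb E[R\|\sum_ua_uy_u\|^2]$ sum to $\gamma(\|\sum_uy_u\|^2-\sum_u\|y_u\|^2)$. Hence

$$\mathbb E\Big[R\,\Big\|\sum_ua_uy_u\Big\|^2\Big]\le\Big\|\frac1d\sum_uy_u\Big\|^2+\frac\kappa N\max_u\|y_u\|^2 .\tag{B.1}$$

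Taking $y_u=1$ and using $\mathbb ER=\mathbb E[RZ]=1$ proves the first claim.

For the second, take $y_u=x_u-\mu$. The identity

$$Ax-\mu=\sum_ua_uy_u+(1-Z)(Ax-\mu)$$

holds whether or not $Z=0$, and $\|Ax-\mu\|\le\omega$. By (B.1) and the first claim, each term on the right has $R$-weighted mean square at most $\kappa\omega^2/N$. The second claim follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

*Proof of Lemma 1.* For $j\in\mathcal N(i)$, let $y_j=\frac1{d_j}\sum_kx_{jk}$ and $\varepsilon_j=A_j^1x_{j\cdot}-y_j$. The $y_j$ have mean $\bar x_i$ and diameter at most $\omega$, and $\|\varepsilon_j\|\le\omega$. Let $A=A_i^2$, with weights $a_j$ and total $Z$. Then

$$\hat x_i-\bar x_i=(Ay-\bar x_i)+A\varepsilon,\qquad \|A\varepsilon\|^2\le2\sum_ja_j\|\varepsilon_j\|^2+4\omega^2(1-Z)^2 .$$

The inequality follows from Jensen's inequality if $Z\ge1/2$, and from $\|A\varepsilon\|\le\omega$ if $Z<1/2$.

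The set $U_2(i)$ is independent of $(Y_j,\varepsilon_j)$. Lemma 3 at node $j$, with $R=Y_j$, therefore gives

$$\mathbb E\big[a_j\|\varepsilon_j\|^2\big]=\frac1{d_i}\,\mathbb E\big[Y_j\|\varepsilon_j\|^2\big]\le\frac{4\kappa\omega^2}{d_iN_1}.$$

Lemma 3 at node $i$, with $R=1$, bounds the remaining two terms. Altogether,

$$\mathbb E\|\hat x_i-\bar x_i\|^2\le2\cdot\frac{4\kappa\omega^2}{N_2}+2\Big(\frac{8\kappa\omega^2}{N_1}+\frac{4\kappa\omega^2}{N_2}\Big)=16\kappa\Big(\frac1{N_1}+\frac1{N_2}\Big)\omega^2=\rho\,\omega^2 .\qquad∎$$
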